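\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\bpi}{{\boldsymbol\pi}}
\newcommand{\eps}{\varepsilon}

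\title{A Direct Proof of the Saldi--Ba\c{s}ar--Raginsky Theorems\\
on Partially Observed Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saldi, Ba\c{s}ar, and Raginsky proved that a class of discrete-time partially
observed mean-field games with discounted cost have equilibria and, under further
hypotheses, that an equilibrium policy is approximately Nash when there are many
agents. In this paper, we give short proofs of both theorems, without filtering or
dynamic programming. We assume only Polish state and observation spaces, a compact
metric action space, a bounded continuous cost, a weakly continuous transition
kernel, and an observation kernel that is continuous in total variation. To prove
existence, we represent a policy by the law it generates when its observations are
pure noise, and apply Kakutani's theorem. We then use one coupling to show that every
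equilibrium policy, even a randomized or discontinuous one, is $\eps$-Nash in all
sufficiently large games. The moment conditions and the further hypotheses of the
original theorems are not needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we revisit the discrete-time games of Saldi, Ba\c{s}ar, and Raginsky
\cite{SBR19}. Each of $N$ agents controls a state that it sees only through a noisy
channel, and minimizes an infinite-horizon discounted cost. Dynamics, channel, and
cost all depend on the empirical distribution of the states. In the associated
mean-field game, that distribution is replaced by a deterministic flow of measures,
and an equilibrium is a policy that is optimal against the flow it generates. The two
main theorems of \cite{SBR19} give conditions under which an equilibrium exists, and
under which its policy is approximately Nash for large $N$. Our purpose is to prove
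both by a shorter route, using only a subset of their hypotheses: compact actions, a
bounded continuous cost, weakly continuous transitions, and a channel that is
continuous in total variation.

Mean-field games go back to Huang, Malham\'e, and Caines \cite{HMC06} and to Lasry
and Lions \cite{LL07}, with the anonymous sequential games of Jovanovic and Rosenthal
\cite{JR88} as a discrete-time precursor. The fully observed discounted model on
Polish spaces is treated in \cite{SBR18}. Guo and Lauri\`ere \cite{GL26} give a recent
account of the discrete-time theory, which includes the approximation theorem for
fully observed agents with uncoupled dynamics. For partial observations in continuous
time, see \c{S}en and Caines \cite{SC17} and Zhang, Zhang, and Yao \cite{ZZY26}; the
latter combine a reference measure with a fixed point argument on laws.

For partial observations in discrete time, the only proofs we know at this level of
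generality are those of \cite{SBR19} and their risk-sensitive adaptation
\cite{SBR20}. The existence proof passes to a control problem whose state is the
agent's posterior. It uses the theorem of Feinberg, Kasyanov, and Zgurovsky
\cite{FKZ16} that the posterior has a weakly continuous transition law, extends this
continuity to varying flows, and passes to the limit in the Bellman optimality
conditions. A moment condition provides compactness. The approximation proof builds
an auxiliary Markov game on growing state spaces and reduces to continuous deviations.
Among other things, it requires a deterministic and continuous equilibrium policy.

We need none of these steps. For existence, we feed a policy independent noise in
place of observations and record the joint law of its inputs and outputs. These laws
form a compact convex set, on which the cost is affine and is continuous jointly with
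the flow. Kakutani's theorem then applies just as in a one-shot game. For the
approximation, we couple each agent to a copy that faces the deterministic flow.
Continuity in total variation allows the two to receive \emph{identical} observations
with high probability. They then take identical actions, however irregular the policy
is.

Both devices have a history. Making the observations independent by a change of
measure underlies the wide-sense controls of Fleming and Pardoux \cite{FP82} and
Borkar \cite{Bor00}, and Witsenhausen's static reduction \cite{Wit88}; see the survey
\cite{SY20}. It has been used to obtain optimal policies for teams with channels
continuous in total variation \cite{Sal17} and for partially observed control
\cite{Yuk18}. Hogeboom-Burr and Y\"uksel \cite{HY21} approximate control problems by
ones that admit such a change of measure. In game theory, our representation of
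policies corresponds to the distributional strategies of Milgrom and Weber
\cite{MW85} and to the sequence form \cite{vS96}. Lacker \cite{Lac15} obtains fully
observed continuous-time equilibria from a fixed point on laws, without dynamic
programming. Coupling with independent copies is the classical approach to propagation
of chaos \cite{Szn91}. In discrete-time mean-field models, measurable optimal couplings
appear in Motte and Pham \cite{MP19}, and maximal couplings in Langner, Neufeld, and
Park \cite{LNP24}. Our contribution is to combine these ideas so that they give the
theorems of \cite{SBR19} in full, with no assumption on densities and no uniform
modulus of continuity.

Sections~\ref{sec:finite} and~\ref{sec:mfg} describe the two games.
Section~\ref{sec:exist} proves existence, Section~\ref{sec:nash} proves the
approximation theorem, and Section~\ref{sec:ex} gives examples. Beyond basic measure
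theory, including Prokhorov's theorem and disintegration, we use only the textbook
facts (S1)--(S4) stated in the Appendix.

\smallskip
\noindent\textbf{Notation.} If $\sE$ is Polish, $C_b(\sE)$ is its space of bounded
continuous functions, and $\cP(\sE)$ is its space of Borel probability measures with
the weak topology. Products carry the product topology, and all kernels are Borel. The
total variation distance is $\|\nu-\nu'\|=\sup_B|\nu(B)-\nu'(B)|$, so that
$|\int f\,d\nu-\int f\,d\nu'|\le\|\nu-\nu'\|$ when $0\le f\le1$. The measure with
density $q$ with respect to $\lambda$ is written $q\lambda$.

\section{The Finite Player Game}\label{sec:finite}

The model consists of nonempty Polish spaces $\sX$, $\sY$, $\sA$ of states,
observations, and actions, an initial law $\mu_0\in\cP(\sX)$, a discount factor
$\beta\in(0,1)$, and measurable maps
\[
\begin{gathered}
p:\sX\times\sA\times\cP(\sX)\to\cP(\sX),\qquad r:\sX\times\cP(\sX)\to\cP(\sY),\\
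c:\sX\times\sA\times\cP(\sX)\to[0,\infty).
\end{gathered}
\]
Write $h_t=(y_0,a_0,\dots,y_{t-1},a_{t-1})$ for an agent's history before time $t$,
with $h_0$ empty. A \emph{policy} $\pi=(\pi_t)_{t\ge0}$ consists of stochastic kernels
$\pi_t(da_t|h_t,y_t)$, and $\Pi$ is the set of policies.

In the $N$-agent game under a profile $\bpi=(\pi^1,\dots,\pi^N)\in\Pi^N$, the states
$x_0^1,\dots,x_0^N$ are independent with law $\mu_0$. Put
$e_t=\frac1N\sum_{j=1}^N\delta_{x^j_t}$. Period $t$ consists of three successive draws,
\begin{equation}\label{eq:dynN}
y^i_t\sim r(\cdot|x^i_t,e_t),\qquad
a^i_t\sim\pi^i_t(\cdot|h^i_t,y^i_t),\qquad
x^i_{t+1}\sim p(\cdot|x^i_t,a^i_t,e_t),
\end{equation}
each made independently over $i$ given all earlier draws. Agent $i$ pays
\[
J^{(N)}_i(\bpi)=E\sum_{t\ge0}\beta^t c(x^i_t,a^i_t,e_t).
\]

\begin{definition}\label{def:nash}
A profile $\bpi$ is an \emph{$\eps$-Nash equilibrium} if
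$J_i^{(N)}(\bpi)\le J_i^{(N)}(\bpi_{-i},\sigma)+\eps$ for all $i$ and all
$\sigma\in\Pi$, where $(\bpi_{-i},\sigma)$ is $\bpi$ with $\pi^i$ replaced by $\sigma$.
\end{definition}

\section{The Mean-Field Game and Its Equilibria}\label{sec:mfg}

Let $\cM\subset\cP(\sX)^\infty$ be the set of flows $\bmu=(\mu_t)_{t\ge0}$ that start
at the given $\mu_0$. A single agent who uses $\pi$ against $\bmu$ starts from
$x_0\sim\mu_0$ and evolves by
\begin{equation}\label{eq:dyn}
y_t\sim r(\cdot|x_t,\mu_t),\qquad
a_t\sim\pi_t(\cdot|h_t,y_t),\qquad
x_{t+1}\sim p(\cdot|x_t,a_t,\mu_t).
\end{equation}
With $E^{\pi,\bmu}$ denoting expectation for this process, the agent pays
\[
J_\bmu(\pi)=E^{\pi,\bmu}\sum_{t\ge0}\beta^tc(x_t,a_t,\mu_t).
\]
The law of $x_{t+1}$ depends only on $\pi$ and $\mu_0,\dots,\mu_t$. Taking $\mu_{t+1}$
to be this law, for $t=0,1,\dots$ in turn, defines a flow $\Lambda(\pi)\in\cM$. It is
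the unique flow $\bmu$ such that $x_t\sim\mu_t$ in \eqref{eq:dyn} for every $t$.

\begin{definition}
A \emph{mean-field equilibrium} is a pair $(\pi,\bmu)\in\Pi\times\cM$ with
$\bmu=\Lambda(\pi)$ and $J_\bmu(\pi)\le J_\bmu(\sigma)$ for all $\sigma\in\Pi$.
\end{definition}

The following is our only assumption. Continuity is joint in all arguments.

\begin{assumption}\label{as}\leavevmode
\begin{itemize}
\item[(a)] $c$ is bounded and continuous.
\item[(b)] $p$ is continuous for the weak topology on $\cP(\sX)$.
\item[(c)] $r$ is continuous for the total variation distance on $\cP(\sY)$.
\item[(d)] $\sA$ is compact.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:exist}
If Assumption~\ref{as} holds, then a mean-field equilibrium exists.
\end{theorem}

This contains the existence theorem of \cite[Section~3]{SBR19}, which also assumes
that $\sX$ is locally compact and that $p$ and $\mu_0$ satisfy moment bounds.

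\section{Proof of Theorem~\ref{thm:exist}}\label{sec:exist}

We first choose the noise that will be fed to the policies. Fix a dense sequence
$(z_k)_{k\ge1}$ in $\sX\times\cP(\sX)$ and set
\[
\lambda=\sum_{k\ge1}2^{-k}r(\cdot|z_k)\in\cP(\sY).
\]

\begin{lemma}\label{lem:density}
For each $\eps>0$ there is a function $\rho(y|z)\ge0$, jointly continuous in $y\in\sY$
and $z\in\sX\times\cP(\sX)$, such that $\rho(\cdot|z)\lambda\in\cP(\sY)$ and
$\|\rho(\cdot|z)\lambda-r(\cdot|z)\|\le\eps$ for all $z$.
\end{lemma}

\begin{proof}
Each $r(\cdot|z_k)$ has a density with respect to $\lambda$, and $C_b(\sY)$ is dense in
$L^1(\lambda)$. Taking positive parts and normalizing, we find probability densities
$q_k\in C_b(\sY)$ with $\|q_k\lambda-r(\cdot|z_k)\|<\eps/2$. Put
\[
w_k(z)=\frac{\bigl(\eps-\|q_k\lambda-r(\cdot|z)\|\bigr)^+}{2^k\sup q_k},
\qquad
\rho(y|z)=\frac{\sum_k w_k(z)q_k(y)}{\sum_k w_k(z)}.
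\]
By Assumption~\ref{as}(c), each $w_k$ is continuous, and for each $z$ we have
$w_k(z)>0$ when $z_k$ is close enough to $z$. Both series converge uniformly, since
$\sup q_k\ge1$. So $\rho$ is continuous. Finally, $\rho(\cdot|z)\lambda$ is a mixture of
probability measures $q_k\lambda$ that lie within $\eps$ of $r(\cdot|z)$.
\end{proof}

For $\pi\in\Pi$, let $Q^\pi$ be the law on $(\sY\times\sA)^\infty$ obtained by drawing
successively
\[
y_t\sim\lambda,\qquad a_t\sim\pi_t(\cdot|h_t,y_t),\qquad t=0,1,\dots
\]
This law involves neither the states nor the flow. Let $\cQ=\{Q^\pi:\pi\in\Pi\}$.

\begin{lemma}\label{lem:compact}
The set $\cQ$ is convex and compact.
\end{lemma}

\begin{proof}
A law $Q$ belongs to $\cQ$ if and only if, under $Q$, each $y_t$ has law $\lambda$ and
is independent of $h_t$. Necessity is clear. For sufficiency, let $\pi_t$ be a regular
conditional law of $a_t$ given $(h_t,y_t)$ under $Q$. By induction, $h_t$ has the same
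law under $Q$ and $Q^\pi$ for every $t$, so $Q=Q^\pi$.

The condition just stated is equivalent to
\[
\int u(h_t)\Bigl(v(y_t)-\int v\,d\lambda\Bigr)\,dQ=0
\quad\text{for all $t$ and all bounded continuous $u,v$.}
\]
These constraints are linear and weakly closed, so $\cQ$ is convex and closed. It is
tight, because every $y_t$ has law $\lambda$ and $\sA$ is compact. Prokhorov's theorem
gives compactness.
\end{proof}

The next proposition is the main step. It takes the place of the analysis of the filter
and of the Bellman equation.

\begin{proposition}\label{prop:cont}
Let $t\ge0$ and $f\in C_b(\sX\times\sA\times\cP(\sX))$. There is a continuous function
$F:\cQ\times\cM\to\R$, affine in its first argument, such that
\[
E^{\pi,\bmu}f(x_t,a_t,\mu_t)=F(Q^\pi,\bmu)\qquad\text{for all }\pi\in\Pi,\ \bmu\in\cM.
\]
\end{proposition}

\begin{proof}
We may assume $0\le f\le1$. Given $\eps>0$, take $\rho$ from Lemma~\ref{lem:density} and
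define
\begin{equation}\label{eq:F}
F_\eps(Q,\bmu)=\int\biggl[\int_{\sX^{t+1}} f(x_t,a_t,\mu_t)
\prod_{s=0}^{t}\rho(y_s|x_s,\mu_s)\;
\mu_0(dx_0)\prod_{s=0}^{t-1}p(dx_{s+1}|x_s,a_s,\mu_s)\biggr]dQ.
\end{equation}
The kernels $\lambda$ and $\pi_s$ that make up $Q^\pi$ do not depend on the states. By
Tonelli's theorem, therefore, $F_\eps(Q^\pi,\bmu)$ is the expectation of
$f(x_t,a_t,\mu_t)$ in the model \eqref{eq:dyn} with $r(\cdot|z)$ replaced by
$\rho(\cdot|z)\lambda$. In particular, replacing $f$ by $1-f$ in \eqref{eq:F} gives
$1-F_\eps$.

The integrand in \eqref{eq:F} is nonnegative and continuous in all its variables,
including $\bmu$. Integrate out $x_t,x_{t-1},\dots,x_0$, and then integrate against
$Q$. Each step uses a weakly continuous kernel, the last being $(Q,\bmu)\mapsto Q$, and
so preserves lower semicontinuity by (S1). Thus $F_\eps$ is lower semicontinuous on
$\cQ\times\cM$. The same argument applies to $1-F_\eps$, so $F_\eps$ is continuous. It
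is clearly affine in $Q$.

Now change the observation kernel back to $r$ at the times $0,\dots,t$, one time after
another. Each change moves the expectation of a $[0,1]$-valued variable by at most
$\eps$. Hence
\[
\bigl|F_\eps(Q^\pi,\bmu)-E^{\pi,\bmu}f(x_t,a_t,\mu_t)\bigr|\le(t+1)\eps
\qquad\text{for all }\pi,\bmu.
\]
So $F_\eps$ converges uniformly on $\cQ\times\cM$ as $\eps\to0$, and its limit is the
required $F$.
\end{proof}

We record two consequences. Taking $f=c$ and summing a uniformly convergent series
gives
\begin{equation}\label{eq:J}
J_\bmu(\pi)=J(Q^\pi,\bmu),\quad
\text{with $J:\cQ\times\cM\to\R$ continuous, and affine in $Q$.}
\end{equation}
Letting $f$ range over $C_b(\sX)$ shows that, in \eqref{eq:dyn},
\begin{equation}\label{eq:L}
x_t\sim\cL_t(Q^\pi,\bmu),\quad\text{with $\cL_t:\cQ\times\cM\to\cP(\sX)$ continuous.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
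The flow $\bmu=\Lambda(\pi)$ is given by the recursion
$\mu_{t+1}=\cL_{t+1}(Q^\pi,\bmu)$, whose right side involves only $Q^\pi$ and
$\mu_0,\dots,\mu_t$. By induction, each $\mu_t$ is a continuous function of $Q^\pi$. We
may thus regard $\Lambda$ as a continuous map from $\cQ$ to $\cM$. Define
\[
\Gamma(Q)=\bigl\{Q'\in\cQ:\ J(Q',\Lambda(Q))\le J(Q'',\Lambda(Q))
\text{ for all }Q''\in\cQ\bigr\}.
\]
By \eqref{eq:J} and Lemma~\ref{lem:compact}, $\Gamma$ has nonempty convex values and a
closed graph. The finite signed measures on $(\sY\times\sA)^\infty$, with the topology
induced by the bounded continuous functions, form a locally convex Hausdorff space
containing $\cQ$. So (S2) gives a policy $\pi$ with $Q^\pi\in\Gamma(Q^\pi)$. By
\eqref{eq:J}, $(\pi,\Lambda(\pi))$ is a mean-field equilibrium.
\end{proof}

\section{Approximate Nash Equilibria}\label{sec:nash}

We now return to the game with $N$ agents.

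\begin{theorem}\label{thm:nash}
Let Assumption~\ref{as} hold, and let $(\pi,\bmu)$ be any mean-field equilibrium. For
every $\eps>0$, the profile $(\pi,\dots,\pi)$ is an $\eps$-Nash equilibrium of the
$N$-agent game for all sufficiently large $N$.
\end{theorem}

\begin{remark}
This contains the approximation theorem of \cite[Section~5]{SBR19}. That theorem adds
three hypotheses to those used there for existence: $c$ and $p$ (the latter in total
variation) have moduli of continuity in the measure that are uniform in $(x,a)$; $r$
does not depend on the measure; and the equilibrium policy is deterministic and
continuous. It is phrased for policies that depend on the observations alone. A
deterministic policy takes this form once its past actions are substituted
recursively, which changes none of the laws above. The deviations allowed there form a
subset of those in Definition~\ref{def:nash}.
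\end{remark}

\subsection*{Proof of Theorem~\ref{thm:nash}}

The theorem follows from a comparison of costs that is uniform over deviations.

\begin{proposition}\label{prop:unif}
Let Assumption~\ref{as} hold, let $\pi\in\Pi$, and let $\bmu=\Lambda(\pi)$. Then
\[
\gamma_N:=\sup_{\sigma\in\Pi}
\bigl|J_1^{(N)}(\sigma,\pi,\dots,\pi)-J_\bmu(\sigma)\bigr|\longrightarrow0
\qquad\text{as }N\to\infty.
\]
\end{proposition}

\begin{proof}
Scale $c$ so that $0\le c\le1$. Fix a complete metric $d\le1$ that induces the topology
of $\sX$. Let $W\le1$ be the associated Wasserstein distance, which metrizes $\cP(\sX)$
by (S3).

\smallskip
\emph{Step 1: the coupling.} Let $N\ge2$, $\pi^1=\sigma$, and $\pi^i=\pi$ for $i\ge2$.
We give each agent a copy, marked by a hat. Start with $x_0^i=\hat x_0^i$, independent
over $i$ with law $\mu_0$. In period $t$, make the following three draws, each
independently over $i$ given all earlier draws. The couplings are measurable by (S4).
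\begin{enumerate}
\item[(i)] Draw $(y^i_t,\hat y^i_t)$ from a maximal coupling of $r(\cdot|x^i_t,e_t)$
and $r(\cdot|\hat x^i_t,\mu_t)$.
\item[(ii)] Draw $a^i_t\sim\pi^i_t(\cdot|h^i_t,y^i_t)$ and
$\hat a^i_t\sim\pi^i_t(\cdot|\hat h^i_t,\hat y^i_t)$. Take them equal if
$(h^i_t,y^i_t)=(\hat h^i_t,\hat y^i_t)$, and independent otherwise.
\item[(iii)] Draw $(x^i_{t+1},\hat x^i_{t+1})$ from a $W$-optimal coupling of
$p(\cdot|x^i_t,a^i_t,e_t)$ and $p(\cdot|\hat x^i_t,\hat a^i_t,\mu_t)$.
\end{enumerate}
At each draw, the conditional law of the new unhatted variables is the product law in
\eqref{eq:dynN}, so these variables form the $N$-agent game. Likewise, the copies are
independent of one another, and copy $i$ follows \eqref{eq:dyn} with policy $\pi^i$ and
flow $\bmu$. Since $\bmu=\Lambda(\pi)$, the states $\hat x^2_t,\dots,\hat x^N_t$ are
independent with law $\mu_t$.

Below, $o(1)$ denotes a quantity that tends to zero as $N\to\infty$ for fixed $t$,
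uniformly in $\sigma$ and $i$. We prove by induction on $t$ that
\begin{equation}\label{eq:ind}
E\,d(x^i_t,\hat x^i_t)=o(1)\qquad\text{and}\qquad P(h^i_t\ne\hat h^i_t)=o(1).
\end{equation}
Both quantities vanish at $t=0$. Assume \eqref{eq:ind} at time $t$.

\smallskip
\emph{Step 2: the one-period error.} Let $\bar e_t$ be the empirical measure of
$\hat x^2_t,\dots,\hat x^N_t$. Moving each agent to its copy and then discarding
copy~$1$ gives
\begin{equation}\label{eq:emp}
E\,W(e_t,\mu_t)\le\frac1N\sum_{j=1}^N E\,d(x^j_t,\hat x^j_t)+\frac1N
+E\,W(\bar e_t,\mu_t)=o(1),
\end{equation}
by \eqref{eq:ind} and (S3). For $(x,\hat x,m)\in\sX\times\sX\times\cP(\sX)$, define
\begin{align*}
\omega_t(x,\hat x,m)={}&\|r(\cdot|x,m)-r(\cdot|\hat x,\mu_t)\|
+\max_{a\in\sA}W\bigl(p(\cdot|x,a,m),p(\cdot|\hat x,a,\mu_t)\bigr)\\
&+\max_{a\in\sA}|c(x,a,m)-c(\hat x,a,\mu_t)|.
\end{align*}
By Assumption~\ref{as}, $\omega_t$ is continuous. It is at most $3$ and vanishes at all
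points $(\hat x,\hat x,\mu_t)$. We claim that
\[
\Delta^i_t:=E\,\omega_t(x^i_t,\hat x^i_t,e_t)=o(1).
\]
Fix $\eta>0$. The law of $\hat x^i_t$ lies in $\cL_t(\cQ,\bmu)$, which is compact by
\eqref{eq:L} and Lemma~\ref{lem:compact}, hence tight. So there is a compact
$K\subset\sX$ with $P(\hat x^i_t\notin K)\le\eta$ for all $N$, $\sigma$, and $i$. The
open set $\{\omega_t<\eta\}$ contains the compact set
$\{(\hat x,\hat x,\mu_t):\hat x\in K\}$. Hence there is $\theta>0$ such that
$\omega_t(x,\hat x,m)<\eta$ whenever $\hat x\in K$ and
$d(x,\hat x)+W(m,\mu_t)<\theta$. Markov's inequality, \eqref{eq:ind}, and
\eqref{eq:emp} give
\[
\Delta^i_t\le\eta+3\eta+\frac3\theta\,E\bigl[d(x^i_t,\hat x^i_t)+W(e_t,\mu_t)\bigr]
=4\eta+o(1).
\]
As $\eta$ is arbitrary, the claim follows.

\smallskip
\emph{Step 3: the next period.} By (ii), the histories $h^i_{t+1}$ and
$\hat h^i_{t+1}$ can differ only if $h^i_t\ne\hat h^i_t$ or $y^i_t\ne\hat y^i_t$. So
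(i) gives
\[
P(h^i_{t+1}\ne\hat h^i_{t+1})\le P(h^i_t\ne\hat h^i_t)+\Delta^i_t=o(1).
\]
When $h^i_{t+1}=\hat h^i_{t+1}$, the actions $a^i_t$ and $\hat a^i_t$ agree. By (iii)
and the definition of $\omega_t$, each of
\[
E\,d(x^i_{t+1},\hat x^i_{t+1})\qquad\text{and}\qquad
E\,\bigl|c(x^i_t,a^i_t,e_t)-c(\hat x^i_t,\hat a^i_t,\mu_t)\bigr|
\]
is therefore at most $P(h^i_{t+1}\ne\hat h^i_{t+1})+\Delta^i_t=o(1)$. The first bound
completes the induction. The second, with dominated convergence, gives
\[
\gamma_N\le\sum_{t\ge0}\beta^t\sup_{\sigma\in\Pi}
E\,\bigl|c(x^1_t,a^1_t,e_t)-c(\hat x^1_t,\hat a^1_t,\mu_t)\bigr|\longrightarrow0.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
For every $\sigma\in\Pi$, the optimality of $\pi$ against $\bmu$ gives
\[
J_1^{(N)}(\pi,\dots,\pi)\le J_\bmu(\pi)+\gamma_N\le J_\bmu(\sigma)+\gamma_N
\le J_1^{(N)}(\sigma,\pi,\dots,\pi)+2\gamma_N.
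\]
By symmetry, the same holds for every agent. By Proposition~\ref{prop:unif},
$2\gamma_N\le\eps$ for large $N$.
\end{proof}

\section{Two Examples}\label{sec:ex}

Consider first the additive noise model of \cite[Section~6]{SBR19}. Here $\sX=\sY=\R$,
the set $\sA\subset\R$ is compact, and
\[
x_{t+1}=\int b(x_t,a_t,x')\,\mu_t(dx')+g(x_t,a_t)\,\xi_t,\qquad
y_t=\int k(x_t,x')\,\mu_t(dx')+\zeta_t,
\]
with independent standard normal noises $\xi_t,\zeta_t$. The cost is
$c(x,a,\mu)=\int\ell(x,a,x')\,\mu(dx')$. Suppose that $b$, $k$, and $\ell\ge0$ are
bounded and continuous, and that $g$ is continuous. The three integrals are continuous
in $(x,a,\mu)$, by (S1) applied to each integrand and its negative. Then $p$ is weakly
continuous by dominated convergence, and $r$ is continuous in total variation by
Scheff\'e's lemma. Both theorems therefore apply, for every $\mu_0$. The growth,
Lipschitz, nondegeneracy, and unique-minimizer conditions used for this model in
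\cite{SBR19} can be dropped, and the observations may depend on the population.

The second example shows why it matters that Theorem~\ref{thm:nash} allows randomized
policies. Let $\sX=\sA=\{0,1\}$, let $\sY$ be a single point, and set $x_{t+1}=a_t$ and
$c(x,a,\mu)=\mu(\{x\})$. A deterministic policy is a fixed sequence $(a_t)$, and it
generates $\mu_{t+1}=\delta_{a_t}$. Against this flow it pays $1$ at each time $t\ge1$,
while the sequence $(1-a_t)$ pays $0$. So no equilibrium is deterministic, and the
approximation theorem of \cite{SBR19} does not apply. Assumption~\ref{as} holds, so
Theorems~\ref{thm:exist} and~\ref{thm:nash} do.

\section{Conclusion}

Under Assumption~\ref{as} alone, the discounted partially observed mean-field game has
an equilibrium, and every equilibrium policy is approximately Nash in large finite
games. The argument gives no rate of convergence in $N$. It uses continuity of $r$ in
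total variation twice: to construct the density $\rho$, and to keep the coupled
observations equal. It therefore does not cover noiseless observation of a state in
$\R$. That case also lies outside the hypotheses of the two theorems of \cite{SBR19};
see \cite{SBR18} for the fully observed model.

\section*{Appendix: Standard Results}

Here $\sU$ and $\sV$ are Polish spaces, and $d\le1$ is a complete compatible metric on
$\sX$.

\begin{itemize}
\item[(S1)] If $\kappa:\sU\to\cP(\sV)$ is continuous and
$\phi:\sU\times\sV\to(-\infty,\infty]$ is lower semicontinuous and bounded below, then
$u\mapsto\int\phi(u,v)\,\kappa(dv|u)$ is lower semicontinuous
\cite[Proposition~7.31]{BS78}.

\item[(S2)] (Kakutani--Fan--Glicksberg.) A correspondence from a nonempty compact
convex subset of a locally convex Hausdorff space to itself has a fixed point if it has
a closed graph and nonempty convex values \cite[Corollary~17.55]{AB06}.

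\item[(S3)] Let $W(\nu,\nu')$ be the minimum of $E\,d(x,x')$ over all couplings of
$x\sim\nu$ and $x'\sim\nu'$. Then $W$ metrizes the weak topology of $\cP(\sX)$
\cite[Theorem~6.9]{Vil09}. The empirical measure $\nu_n$ of $n$ independent samples from
$\nu$ converges weakly to $\nu$ almost surely \cite[Theorem~11.4.1]{Dud02}. Hence
$E\,W(\nu_n,\nu)\to0$.

\item[(S4)] Let $\kappa,\kappa':\sU\to\cP(\sV)$ be measurable. There is a coupling of
$\kappa(\cdot|u)$ and $\kappa'(\cdot|u)$, measurable in $u$, that is \emph{maximal}:
its coordinates differ with probability $\|\kappa(\cdot|u)-\kappa'(\cdot|u)\|$. One
places $\kappa\wedge\kappa'$ on the diagonal and couples the two remainders
independently; see \cite[Section~19.1]{DMPS18}. If $\sV=\sX$, there is also a coupling,
measurable in $u$, that is \emph{$W$-optimal}: it attains the minimum in (S3)
\cite[Corollary~5.22]{Vil09}.
\end{itemize}

\begin{thebibliography}{99}\small

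\bibitem{AB06} C.~D. Aliprantis and K.~C. Border. \emph{Infinite Dimensional Analysis},
3rd ed. Springer, 2006.

\bibitem{BS78} D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The
Discrete Time Case}. Academic Press, 1978.

\bibitem{Bor00} V.~S. Borkar. Average cost dynamic programming equations for controlled
Markov chains with partial observations. \emph{SIAM J. Control Optim.} 39 (2000),
673--681.

\bibitem{DMPS18} R.~Douc, E.~Moulines, P.~Priouret, and P.~Soulier. \emph{Markov
Chains}. Springer, 2018.

\bibitem{Dud02} R.~M. Dudley. \emph{Real Analysis and Probability}. Cambridge
University Press, 2002.

\bibitem{FKZ16} E.~A. Feinberg, P.~O. Kasyanov, and M.~Z. Zgurovsky. Partially
observable total-cost Markov decision processes with weakly continuous transition
probabilities. \emph{Math. Oper. Res.} 41 (2016), 656--681.

\bibitem{FP82} W.~H. Fleming and \'E.~Pardoux. Optimal control for partially observed
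diffusions. \emph{SIAM J. Control Optim.} 20 (1982), 261--285.

\bibitem{GL26} X.~Guo and M.~Lauri\`ere. Optimization frameworks \& learning algorithms
for discrete-time mean field games. arXiv:2611.01754.

\bibitem{HY21} I.~Hogeboom-Burr and S.~Y\"uksel. Sequential stochastic control (single
or multi-agent) problems nearly admit change of measures with independent measurements.
arXiv:2111.15120.

\bibitem{HMC06} M.~Huang, R.~P. Malham\'e, and P.~E. Caines. Large population
stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty
equivalence principle. \emph{Commun. Inf. Syst.} 6 (2006), 221--252.

\bibitem{JR88} B.~Jovanovic and R.~W. Rosenthal. Anonymous sequential games.
\emph{J. Math. Econom.} 17 (1988), 77--87.

\bibitem{Lac15} D.~Lacker. Mean field games via controlled martingale problems:
existence of Markovian equilibria. \emph{Stochastic Process. Appl.} 125 (2015),
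2856--2894.

\bibitem{LNP24} J.~Langner, A.~Neufeld, and K.~Park. Markov--Nash equilibria in
mean-field games under model uncertainty. arXiv:2410.11652.

\bibitem{LL07} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2
(2007), 229--260.

\bibitem{MW85} P.~R. Milgrom and R.~J. Weber. Distributional strategies for games with
incomplete information. \emph{Math. Oper. Res.} 10 (1985), 619--632.

\bibitem{MP19} M.~Motte and H.~Pham. Mean-field Markov decision processes with common
noise and open-loop controls. arXiv:1912.07883.

\bibitem{Sal17} N.~Saldi. A topology for team policies and existence of optimal team
policies in stochastic team theory. arXiv:1711.00639.

\bibitem{SBR18} N.~Saldi, T.~Ba\c{s}ar, and M.~Raginsky. Markov--Nash equilibria in
mean-field games with discounted cost. \emph{SIAM J. Control Optim.} 56 (2018),
4256--4287.

\bibitem{SBR19} N.~Saldi, T.~Ba\c{s}ar, and M.~Raginsky. Approximate Nash equilibria in
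partially observed stochastic games with mean-field interactions. \emph{Math. Oper.
Res.} 44 (2019), 1006--1033. Section numbers and hypotheses refer to arXiv:1705.02036.

\bibitem{SBR20} N.~Saldi, T.~Ba\c{s}ar, and M.~Raginsky. Partially observed
discrete-time risk-sensitive mean field games. arXiv:2003.11987.

\bibitem{SY20} N.~Saldi and S.~Y\"uksel. Geometry of information structures, strategic
measures and associated control topologies. arXiv:2010.07377.

\bibitem{SC17} N.~\c{S}en and P.~E. Caines. Mean field game theory for agents with
individual-state partial observations. arXiv:1708.07171.

\bibitem{Szn91} A.-S. Sznitman. Topics in propagation of chaos. In \emph{\'Ecole
d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Math. 1464, Springer,
1991, 165--251.

\bibitem{Vil09} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{vS96} B.~von Stengel. Efficient computation of behavior strategies.
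\emph{Games Econom. Behav.} 14 (1996), 220--246.

\bibitem{Wit88} H.~S. Witsenhausen. Equivalent stochastic control problems.
\emph{Math. Control Signals Systems} 1 (1988), 3--11.

\bibitem{Yuk18} S.~Y\"uksel. A universal dynamic program and refined existence results
for decentralized stochastic control. arXiv:1803.05811.

\bibitem{ZZY26} X.~Zhang, X.~Zhang, and W.~Yao. Partially observed mean field games
without perfect recall: optimality conditions and equilibria. arXiv:2609.00880.

\end{thebibliography}

\end{document}
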